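# A SHARP ERROR TERM FOR SIMONS' UPWARD-DOWNWARD CONJECTURES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Let $X$ and $Y$ be nonempty sets and let $f,g:X\times Y\to\mathbb R$ satisfy $f\le g$. SIMONS [14] introduced upward and downward functions (Definition 2.1 below) and asked whether

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)\tag{A}$$

holds when $Y$ is compact, $f$ is l.s.c. and upward on $Y$, and $g$ is downward on $X$. He also posed a version without topology, in which the supremum on the left is taken over a finite subset of $X$. Inequality (A) is true for $f=g$ [14], and for a $1/2$ convex $f$ and a $1/2$ concave $g$ [13]. JOÓ and KASSAY [8, Section 5] disproved both conjectures, and showed that (A) does hold if $X$ or $Y$ is finite.

In their counterexample the two sides of (A) differ by $2$, and $2$ is also the maximum of $g-f$. We ask whether this is an accident. Can (A) fail badly for functions which are uniformly close, or do Simons' hypotheses imply

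$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)+\sup_{X\times Y}(g-f)\ ?\tag{A$^*$}$$

We prove that they do. The version without topology holds with the same error term, provided $g(x,\cdot)$ is bounded below for the finitely many $x$ involved; this proviso cannot be omitted even for $f=g$. Thus the example of Joó and Kassay is extremal, and Simons' minimax theorem is the case in which the error term vanishes.

The later two-function theorems known to us keep the exact inequality (A) and change the hypotheses. They use nonlinear or mixed convexity conditions (FORGÓ–JOÓ [6], CHENG–LIN [3]), weakened convexlikeness (BACHIR [1]), or connectedness (KINDLER [10]). The closest earlier result is the two-function theorem of KY FAN [5], extended in [8, Theorem 3.2]. Applied to $g-\sup(g-f)\le f$, it gives (A$^*$) for continuous functions on compact convex sets, with $f$ quasiconvex in $y$ and $g$ quasiconcave in $x$. Simons' hypotheses provide no such convex structure.

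Section 1 contains the topological tools. In Section 2 we show that a downward function admits a homological substitute for the convex hull of finitely many points. Section 3 contains the main result (Theorem 3.1) and its consequences. It also covers weakly upward and weakly downward functions, under compactness and semicontinuity assumptions.

For one function, the upward-downward theorem has been unified with the theorems based on connectedness (KINDLER [9], SIMONS [15]). Section 4 shows that (A$^*$) separates these two kinds of hypotheses. For continuous functions on the interval spaces of STACHÓ [17], with $n$ points $x$ on the left side, the error term has to be multiplied by a factor between $\log_2n$ and $\lceil\log_2n\rceil$.

## 1. Lower sets and their maximal points

All vector spaces, chains and cochains are over the two-element field $\mathbb F$. We write $H^*$ for Alexander–Spanier cohomology. We use its standard properties for compact Hausdorff pairs: exactness, homotopy invariance, the Mayer–Vietoris sequence, tautness, and continuity under decreasing intersections (SPANIER [16, Chapter 6]).

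Let $T$ be a set. The cube $[0,1]^T$ carries the product topology and the coordinatewise order, and $e_t$ denotes the unit vector of the coordinate $t$. A subset of an ordered set is *lower* (*upper*) if together with each point it contains all smaller (greater) points. For a lower set $D\subset[0,1]^T$ and $c\in D$ put $D_c=\{z\in D:z\ge c\}$. This set is star-shaped with respect to $c$.

DEFINITION 1.1. A nonempty compact lower set $D\subset[0,1]^T$ is *jointly improvable* if the following holds. Whenever $c\in D$ and $t_1,\dots,t_m$ are distinct coordinates such that for each $j$ some $z\in D_c$ has $z(t_j)>c(t_j)$, we have
$$c+\varepsilon(e_{t_1}+\dots+e_{t_m})\in D\quad\text{for some }\varepsilon>0.$$

Throughout this section $D$ is jointly improvable and $\operatorname{Max}D$ is the set of its maximal points. By compactness and Zorn's lemma, every point of $D$ lies below a maximal one.

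The first lemma is related to the contractibility theorems for efficient sets in $\mathbb R^n$ of PELEG [12] and BENOIST [2]. Its proof was suggested by the computation of Betti numbers of monomial ideals from Koszul simplicial complexes [11].

LEMMA 1.1. *Let $F'\subset F$ be closed upper subsets of $D$ with $F\cap\operatorname{Max}D\subset F'$. Then $H^*(F,F')=0$.*

PROOF. Write $F_c=F\cap D_c$ and $F'_c=F'\cap D_c$. We show that $H^*(F_c,F'_c)=0$ for all $c\in D$; the lemma is the case $c=0$.

Suppose not. Let $k$ be the least degree in which one of these groups is nonzero, and let $0\ne\xi\in H^k(F_{c_0},F'_{c_0})$. Consider the points $c\in D_{c_0}$ for which $\xi$ has a nonzero restriction to $(F_c,F'_c)$. By continuity of cohomology, the supremum of a chain of such points is again such a point. Let $c$ be a maximal one. Then $c\notin F'$, since otherwise $F'_c=F_c=D_c$.

Put $G=F_c$ if $c\notin F$, and $G=F'_c$ if $c\in F$. The set $G$ is compact and does not contain $c$. It is nonempty: in the first case because $H^k(F_c,F'_c)\neq0$, and in the second because it contains the maximal points above $c$. Cover $G$ by finitely many sets of the form $\{z:z(t)>c(t)+\varepsilon\}$, each meeting $G$. By Definition 1.1 we obtain distinct coordinates $t_1,\dots,t_m$ and an $\varepsilon>0$ such that, with $c_j=c+\varepsilon e_{t_j}$,
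$$G\subset E:=\bigcup_{j=1}^mD_{c_j},\qquad b:=c_1\vee\dots\vee c_m\in D.$$

The set $E$ is contractible: move $z$ linearly to $z\wedge b$, and then linearly to $b$. It follows that the restriction
$$H^k(F_c,F'_c)\to H^k(F\cap E,F'\cap E)\tag{1}$$
is an isomorphism. Indeed, if $c\notin F$, the two pairs coincide. If $c\in F$, they are $(D_c,F'_c)$ and $(E,F'_c)$, and both $D_c$ and $E$ are contractible.

Next, $H^q(F\cap E,F'\cap E)=0$ for $q<k$, and the restriction
$$H^k(F\cap E,F'\cap E)\to\bigoplus_{j=1}^mH^k(F_{c_j},F'_{c_j})\tag{2}$$
is injective. This holds for arbitrary points $c_1,\dots,c_m\le b$. It follows by induction on $m$ from the minimality of $k$ and the Mayer–Vietoris sequence, because
$$D_{c_m}\cap\bigcup_{j<m}D_{c_j}=\bigcup_{j<m}D_{c_j\vee c_m}.$$

By the maximality of $c$, the class $\xi$ restricts to zero on every $(F_{c_j},F'_{c_j})$. This contradicts the injectivity of (1) and (2). ∎

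We now let the coefficients depend on the point. The next lemma is a piece of sheaf theory, written out for cochains.

For a vector space $W$, let $\mathcal A^p(W)$ be the space of functions $D^{p+1}\to W$ with finite range, modulo those which vanish near every point. Here "near $c$" means "on $O^{p+1}$ for some neighbourhood $O$ of $c$". The coboundary is
$$d\xi(z_0,\dots,z_{p+1})=\sum_i\xi(z_0,\dots,\widehat{z_i},\dots,z_{p+1}).$$
Thus $\mathcal A(\mathbb F)$ is the Alexander–Spanier complex of $D$.

For an open set $U\subset D$, let $\mathcal A_U\subset\mathcal A(\mathbb F)$ consist of the cochains which vanish near every point of $D\setminus U$. By tautness its cohomology is $H^*(D,D\setminus U)$. Hence Lemma 1.1 and the exact sequence of a triple give:

(3) if $V\subset U$ are open lower subsets of $D$ containing the same points of $\operatorname{Max}D$, then $\mathcal A_U/\mathcal A_V$ has zero cohomology.

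DEFINITION 1.2. A *system* in $W$ is a family $M=(M_c)_{c\in D}$ of subspaces of $W$ such that $\{c:m\in M_c\}$ is an open lower subset of $D$ for each $m\in W$. We denote by $\mathcal A(M)$ the subcomplex of $\mathcal A(W)$ formed by the cochains which, near each $c\in D$, take their values in $M_c$.

LEMMA 1.2. (i) *Let $M,M'$ be systems in $W,W'$, and let $\lambda:W\to W'$ be linear with $\lambda(M_c)=M'_c$ for all $c$. Then $\lambda$ maps $\mathcal A^p(M)$ onto $\mathcal A^p(M')$.*

(ii) *Let $N,M$ be systems in $W$ such that $N_c\subset M_c$ for all $c$, with equality for $c\in\operatorname{Max}D$. Then $\mathcal A(M)/\mathcal A(N)$ has zero cohomology.*

PROOF. (i) Let $\xi\in\mathcal A^p(M')$. Each $c$ has an open neighbourhood $O$ with $\xi(O^{p+1})\subset M'_c$. Choose preimages in $M_c$ of these finitely many values, and shrink $O$ so that they belong to $M_z$ for all $z\in O$. Cover $D$ by finitely many closed sets $Q_1,Q_2,\dots$, each $Q_i$ lying in such a neighbourhood $O_i$.

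Given $(z_0,\dots,z_p)$, take the least $i$ with $z_0\in Q_i$. If all the $z_j$ lie in $O_i$, let $\tilde\xi(z_0,\dots,z_p)$ be the preimage of $\xi(z_0,\dots,z_p)$ chosen for $O_i$. Otherwise let it be $0$.

Every $z\in D$ has a neighbourhood which misses $Q_i$ when $z\notin Q_i$, and lies in $O_i$ when $z\in Q_i$. On tuples from this neighbourhood, $\tilde\xi$ takes values in $M_z$ and $\lambda\tilde\xi=\xi$.

(ii) Fix $m\in W$ and put $U=\{c:m\in M_c\}$, $V=\{c:m\in N_c\}$. We *adjoin* $m$ to $N$ by setting $N'_c=N_c+\mathbb Fm$ for $c\in U$, and $N'_c=N_c$ otherwise. This is a system between $N$ and $M$.

Consider the map $\mathcal A_U\to\mathcal A(N')/\mathcal A(N)$, $\xi\mapsto\xi m$. It is onto, by (i) applied to $(w,t)\mapsto w+tm$ and to the system equal to $N_c\oplus\mathbb F$ on $U$ and to $N_c\oplus0$ off $U$. Its kernel is $\mathcal A_V$. By (3), $\mathcal A(N')/\mathcal A(N)$ has zero cohomology.

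By induction the same holds when $N'$ is obtained by adjoining finitely many vectors. Each cochain in $\mathcal A(M)$ lies in one of these complexes $\mathcal A(N')$, namely the one obtained by adjoining its values. So $\mathcal A(M)$ is their directed union, and (ii) follows. ∎

Our simplicial complexes contain the empty simplex, and $C(K)$ is the augmented chain complex of $K$. Chain maps are understood to preserve the augmentation. We call $K$ *acyclic* if $C(K)$ is exact. The complex of all subsets of $\{1,\dots,n\}$ is denoted by $\Delta_n$.

THEOREM 1.1. *Let $K$ be a simplicial complex, possibly infinite, and let $U_\sigma$ $(\sigma\in K)$ be open lower subsets of $D$. Put $K_c=\{\sigma:c\in U_\sigma\}$. Suppose that*

(4) $U_\emptyset=D$, *and* $U_\sigma\subset U_\tau$ *whenever* $\tau\subset\sigma$;

(5) $K_a$ *is acyclic for each* $a\in\operatorname{Max}D$.

*Let $c_1,\dots,c_n\in D$, and put $c_J=\bigwedge_{i\in J}c_i$ for nonempty $J\in\Delta_n$. Then there is a chain map $\varphi:C(\Delta_n)\to C(K)$ such that $c_J\in U_\sigma$ whenever $\sigma$ occurs in $\varphi(J)$.*

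PROOF. The $j$-chains, $j$-cycles and $j$-boundaries of the complexes $K_c$ form systems $C_j$, $Z_j$, $B_j$ in $C_j(K)$. By (5), $Z_j$ and $B_j$ agree on $\operatorname{Max}D$. Following the zigzag argument of WEIL [18], we construct $\alpha_j\in\mathcal A^j(C_j)$, $0\le j<n$, with
$$\partial\alpha_0=1,\qquad\partial\alpha_j=d\alpha_{j-1}\quad(j\ge1).\tag{6}$$
Here $1$ is the constant $0$-cochain whose value is the empty simplex.

Every $K_c$ has a vertex, since it contains some $K_a$ with $a$ maximal. So $\alpha_0$ exists by Lemma 1.2 (i).

Suppose $\alpha_0,\dots,\alpha_j$ have been found. Then $\partial d\alpha_j=d\partial\alpha_j=0$, so $d\alpha_j$ is a cocycle in $\mathcal A^{j+1}(Z_j)$. By Lemma 1.2 (ii) there is $\beta\in\mathcal A^j(Z_j)$ with $d(\alpha_j+\beta)\in\mathcal A^{j+1}(B_j)$. Replace $\alpha_j$ by $\alpha_j+\beta$, which does not change $\partial\alpha_j$. Now Lemma 1.2 (i) provides $\alpha_{j+1}$.

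Represent the $\alpha_j$ by functions. For each $c\in D$ choose an open neighbourhood $O_c$ such that, on tuples from $O_c$, the identities (6) hold and every $\alpha_j$ takes values in $C_j(K_c)$. We also require that $O_c$ miss each of the closed sets $D_{c_J}$ which does not contain $c$.

Let $\gamma$ send the barycentre of each face $J$ of $\Delta_n$ to $c_J$, and extend it affinely over the barycentric subdivision. On the simplex given by $J_0\subset\dots\subset J_k$ we have $c_{J_k}\le\gamma\le c_{J_0}$. Thus $\gamma$ is a continuous map into $D$ which sends the face $J$ into $D_{c_J}$.

Take a subdivision of $\Delta_n$ so fine that $\gamma$ maps each of its simplices into some $O_c$, and order its vertices. By (6),
$$\{v_0<\dots<v_j\}\mapsto\alpha_j(\gamma(v_0),\dots,\gamma(v_j))$$
is a chain map. Let $\varphi$ be its composition with the subdivision operator. If $\sigma$ occurs in $\varphi(J)$, then $\sigma\in K_c$ for some $c$ such that $O_c$ meets $D_{c_J}$. Hence $c_J\le c\in U_\sigma$, and so $c_J\in U_\sigma$. ∎

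## 2. A Sperner type lemma for downward functions

DEFINITION 2.1 (SIMONS [14]). The function $g:X\times Y\to\mathbb R$ is *downward* on $X$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $x',x''\in X$ there is $x\in X$ such that, for all $y\in Y$,
$$g(x,y)\ge\min\{g(x',y),g(x'',y)\},\tag{7}$$
$$|g(x',y)-g(x'',y)|\ge\varepsilon\ \Longrightarrow\ g(x,y)\ge\min\{g(x',y),g(x'',y)\}+\delta.\tag{8}$$

We call $g$ *weakly downward* on $X$ if for all $x',x''$ there is $x$ satisfying (7), with strict inequality wherever $g(x',y)\ne g(x'',y)$. This is condition (39) of [8]. A function $f$ is *(weakly) upward* on $Y$ if $(y,x)\mapsto-f(x,y)$ is (weakly) downward on $Y$. We shall work under the following hypotheses.

(D) *Either $g$ is downward on $X$, or $X$ is a compact topological space and $g$ is u.s.c. in $x$ and weakly downward on $X$.*

(U) *Either $f$ is upward on $Y$, or $Y$ is a compact topological space and $f$ is l.s.c. in $y$ and weakly upward on $Y$.*

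REMARK. In Definition 2.1 the point $x$ may depend on $\varepsilon$. As a result, even the maximal functions $g(x,\cdot)$ need not form a connected set. For example, let $Y$ have two points, and let these functions be $(1,0)$ and $(-t,t)$, $0\le t\le1$. For two points of the segment take their midpoint. For the pair $(1,0)$, $(-t,t)$ take $(1,0)$ if $t<\varepsilon$, and $(-t/2,t/2)$ otherwise. This is why we construct chain maps rather than continuous maps.

LEMMA 2.1. *Let $g$ satisfy* (D), *and let $x_1,\dots,x_n\in X$ (not necessarily distinct) be such that each $g(x_i,\cdot)$ is bounded below. Let $\emptyset\ne Y_0\subset Y$, and let $r<r'$ and $s>\sup_{x\in X}\inf_{y\in Y_0}g(x,y)$ be real numbers. Let $K$ be the complex of the finite sets $\sigma\subset X$ for which*
$$L(\sigma):=\{y\in Y_0:g(x,y)<s\text{ for all }x\in\sigma\}\ne\emptyset.$$
*For nonempty $J\in\Delta_n$ put*
$$P_J=\{y\in Y:g(x_i,y)\ge r'\text{ for all }i\in J\},$$
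$$X_J=\{x\in X:g(x,y)>r\text{ for all }y\in P_J\}.$$
*Then there is a chain map $\varphi:C(\Delta_n)\to C(K)$ such that every simplex occurring in $\varphi(J)$ is contained in $X_J$.*

PROOF. *Case 1: $g$ is downward.* By (7) we may discard all $x$ for which $g(x,\cdot)$ takes a value below a fixed common lower bound of the $g(x_i,\cdot)$. We may assume $\delta\le\varepsilon$. Then truncating $g$ from above, at a level greater than $r'$ and $s$, preserves (7), (8) and the sets in the statement. After an affine change of scale we may therefore assume $0\le g\le1$.

Let $T$ be the set of all nonempty subsets of $Y$, and define $\hat x\in[0,1]^T$ by
$$\hat x(P)=\inf_{y\in P}g(x,y).$$
Let $R$ be the closure of $\{\hat x:x\in X\}$, and let $D$ be the compact lower set generated by $R$. Note that $\operatorname{Max}D\subset R$, and that $z(P')\le z(P)$ whenever $z\in R$ and $P\subset P'$. We need the following fact.

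(9) Let $\hat x'_\nu\to z'$ and $\hat x''_\nu\to z''$ be nets, and let $S\subset T$ be finite. Suppose that for each $P\in S$ there is $u_P>(z'\wedge z'')(P)$ such that eventually $\max\{g(x'_\nu,\cdot),g(x''_\nu,\cdot)\}\ge u_P$ on $P$. Then some $z\in R$ satisfies $z\ge z'\wedge z''$, with strict inequality at every $P\in S$.

To prove it, choose $\varepsilon>0$ with $(z'\wedge z'')(P)+2\varepsilon<u_P$ for all $P\in S$. Let $x_\nu$ correspond to $x'_\nu,x''_\nu$ by (7) and (8). Then $\hat x_\nu\ge\hat x'_\nu\wedge\hat x''_\nu$.

Fix $P\in S$ and put $t_\nu=(\hat x'_\nu\wedge\hat x''_\nu)(P)$. Eventually, at each $y\in P$, both $g(x'_\nu,y)$ and $g(x''_\nu,y)$ are at least $t_\nu$, and one of them is at least $t_\nu+2\varepsilon$. Either they differ by at least $\varepsilon$, or both exceed $t_\nu+\varepsilon$. In both cases $g(x_\nu,y)\ge t_\nu+\delta$. So any cluster point $z$ of $(\hat x_\nu)$ satisfies (9).

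The set $D$ is jointly improvable. Indeed, let $z',z''\in R\cap D_c$ exceed $c$ on the finite sets $S',S''\subset T$, respectively. Apply (9) to the set of those $P\in S'\cup S''$ for which $z'(P)\ne z''(P)$, with $u_P$ strictly between these two values. We obtain $z\in R\cap D_c$ exceeding $c$ on all of $S'\cup S''$. Induction gives the property in Definition 1.1.

Put $c_i=\hat x_i$ and $c_J=\bigwedge_{i\in J}c_i$. For $\sigma\in K$ define
$$U_\sigma=\{c\in D:c(L(\tau))<s\text{ for all }\tau\subset\sigma\}\setminus\bigcup\{D_{c_J}:\sigma\not\subset X_J\}.$$
These are open lower subsets of $D$. They satisfy (4), since $c(Y_0)<s$ for all $c\in D$.

To verify (5), let $a\in\operatorname{Max}D$ and let $K^0$ be a finite subcomplex of $K_a$. Choose $u<s$ with $a(L(\sigma))<u$ for all $\sigma\in K^0$. There is a neighbourhood $O$ of $a$ with the following property:

(10) if $\hat x,\hat x'\in O$ and $\sigma\in K^0$, then $g(x,y)<u$ and $g(x',y)<u$ for some $y\in L(\sigma)$.

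Otherwise (9), with $z'=z''=a$, would contradict the maximality of $a$.

If $a\ge c_J$ and $P_J\ne\emptyset$, then $a(P_J)\ge r'>r$. We may therefore fix $x$ with $\hat x\in O$ such that $x\in X_J$ whenever $a\ge c_J$. Let $\sigma\in K^0$. By (10), $L(\sigma\cup\{x\})$ is nonempty, and $\hat x'(L(\sigma\cup\{x\}))<u$ for all $\hat x'\in O$. Letting $\hat x'\to a$, we get
$$a(L(\sigma\cup\{x\}))\le u<s.$$
As $a\in R$, it follows that $\sigma\cup\{x\}\in K_a$. Thus every finite subcomplex of $K_a$ lies in a cone contained in $K_a$, which proves (5).

Theorem 1.1 now gives $\varphi$, because $c_J\in U_\sigma$ implies $\sigma\subset X_J$.

*Case 2: $X$ is compact, and $g$ is u.s.c. in $x$ and weakly downward.* Composing with an increasing homeomorphism, we may assume $0<g<1$. This time take $T=Y$ and $\hat x=g(x,\cdot)$, and let $D$ be the lower set generated by the points $\hat x$. It is closed, being the projection along the compact space $X$ of the closed set $\{(x,c):c\le\hat x\}$. It is jointly improvable by the same induction as before, with weak downwardness in place of (9).

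Again put $c_i=\hat x_i$, and let
$$U_\sigma=\{c\in D:c(y)<s\text{ for some }y\in L(\sigma)\}\setminus\bigcup\{D_{c_J}:\sigma\not\subset X_J\}.$$
These open lower sets satisfy (4). Every $a\in\operatorname{Max}D$ equals some $\hat x$, and $\hat x\ge c_J$ implies $x\in X_J$. Hence $K_a$ is a cone with vertex $x$, and Theorem 1.1 applies. ∎

REMARK. If $X$ is finite, Lemma 1.1 applies in Case 2 with $F=D$ and $F'=\operatorname{Max}D$. It shows that the finite set $\operatorname{Max}D$ is a single point. This is Lemma 5.2 of [8].

## 3. The error term in Simons' conjectures

THEOREM 3.1. *Let $f,g:X\times Y\to\mathbb R$ with $f\le g$, and let $X_0$ be a nonempty finite subset of $X$. Suppose that*

(11) $f$ *satisfies* (U) *and* $g$ *satisfies* (D);

(12) $g(x,\cdot)$ *is bounded below for each* $x\in X_0$.

*Then for all real numbers*
$$r<\inf_{y\in Y}\max_{x\in X_0}f(x,y),\qquad s>\sup_{x\in X}\inf_{y\in Y}g(x,y)$$
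*there is a point $(x^*,y^*)\in X\times Y$ such that*
$$f(x^*,y^*)<s\quad\text{and}\quad g(x^*,y^*)>r.$$

PROOF. Write $X_0=\{x_1,\dots,x_n\}$, and choose $r',s'$ with
$$r<r'<\inf_Y\max_{X_0}f,\qquad\sup_X\inf_Yg<s'<s.$$

Apply Lemma 2.1 to $g$, with $Y_0=Y$ and with $s'$ in place of $s$. Keep only the simplices occurring in the resulting chain map, together with their faces. We get a finite complex $K$ with vertices in $X$, a chain map $\varphi:C(\Delta_n)\to C(K)$, and points $y_\sigma\in Y$ $(\emptyset\ne\sigma\in K)$ such that

(13) $g(x,y_\sigma)<s'$ for all $x\in\sigma$;

(14) if $\sigma$ occurs in $\varphi(J)$, $x\in\sigma$, and $y\in Y$ satisfies $g(x_i,y)\ge r'$ for all $i\in J$, then $g(x,y)>r$.

Let $X'$ be the finite set consisting of $X_0$ and the vertices of $K$. Let $\Delta'$ be the full simplex whose vertices are the nonempty simplices of $K$. Apply Lemma 2.1 a second time, to the function $(y,x)\mapsto-f(x,y)$ on $Y\times X'$. The given points are now the $y_\sigma$, the role of $Y_0$ is played by $X_0$, and the roles of $r,r',s$ are played by $-s,-s',-r'$. The boundedness assumption holds because $X'$ is finite.

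We get a complex $K'$ with vertices in $Y$, a chain map $\psi:C(\Delta')\to C(K')$, and indices $i(\tau)\in\{1,\dots,n\}$ $(\emptyset\ne\tau\in K')$ such that

(15) $f(x_{i(\tau)},y)>r'$ for all $y\in\tau$;

(16) if $\tau$ occurs in $\psi(\Phi)$, $y\in\tau$, and $x\in X'$ satisfies $f(x,y_\sigma)\le s'$ for all $\sigma\in\Phi$, then $f(x,y)<s$.

The barycentric subdivision operator $\operatorname{sd}$ sends a simplex to the sum of the complete flags of its nonempty faces. The barycentric subdivision of $K$ is a subcomplex of $\Delta'$, and $i$ is a simplicial map from the barycentric subdivision of $K'$ to $\Delta_n$. Hence
$$\theta=i_\#\circ\operatorname{sd}\circ\,\psi\circ\operatorname{sd}\circ\,\varphi$$
is a chain map of $C(\Delta_n)$ into itself. We finish with a trace argument, as in the fixed point theory of acyclic correspondences [4]. By the Hopf trace formula, the sum of the traces of $\theta$ in the degrees $j\ge0$ equals $1$ in $\mathbb F$. So some nonempty $J$ occurs in $\theta(J)$.

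Consequently there are a simplex $\sigma$ in $\varphi(J)$, a complete flag $\Phi$ of $\sigma$, a simplex $\tau$ in $\psi(\Phi)$, and a complete flag $\Psi$ of $\tau$ such that
$$J=\{i(\tau'):\tau'\in\Psi\}.$$
Let $\{x^*\}$ and $\{y^*\}$ be the smallest members of $\Phi$ and $\Psi$.

The point $y^*$ belongs to every member of $\Psi$. By (15), $g(x_i,y^*)\ge f(x_i,y^*)>r'$ for all $i\in J$. Thus (14) gives $g(x^*,y^*)>r$.

The point $x^*$ belongs to every member of $\Phi$. By (13), $f(x^*,y_{\sigma'})\le g(x^*,y_{\sigma'})<s'$ for all $\sigma'\in\Phi$. Thus (16) gives $f(x^*,y^*)<s$. ∎

The next two statements are the corrected forms of Simons' conjectures, which are numbered (37) and (38) in [8].

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1,*
$$\inf_{y\in Y}\max_{x\in X_0}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}g(x,y)+\sup_{X\times Y}(g-f).$$

PROOF. By (12), $\sup_X\inf_Yg>-\infty$. For all $r,s$ as in Theorem 3.1 we have $r-s<g(x^*,y^*)-f(x^*,y^*)\le\sup(g-f)$. If there are no such $r,s$, the inequality is trivial. ∎

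COROLLARY 3.2. *Let $Y$ be compact, and let $f$ be l.s.c. in $y$ and upward or weakly upward on $Y$. If $g\ge f$ satisfies* (D), *in particular if $g$ is downward on an arbitrary set $X$, then* (A$^*$) *holds.*

PROOF. Let $r<\inf_Y\sup_Xf$. The open sets $\{y:f(x,y)>r\}$ cover $Y$, so $\inf_Y\max_{X_0}f\ge r$ for some finite $X_0$. Each $f(x,\cdot)$ is bounded below, which gives (12). Apply Corollary 3.1 and let $r$ increase to $\inf_Y\sup_Xf$. ∎

For $f=g$ this contains the theorem of SIMONS [14]. It also shows that his theorem is stable under uniform perturbations.

COROLLARY 3.3. *Let $Y$ be compact and $h:X\times Y\to\mathbb R$. Suppose that $|h-f|\le\varepsilon_1$ and $|h-g|\le\varepsilon_2$, where $f$ is l.s.c. in $y$ and upward on $Y$, and $g$ is downward on $X$. Then*
$$\inf_Y\sup_Xh\le\sup_X\inf_Yh+4(\varepsilon_1+\varepsilon_2).$$

PROOF. We have $h-2\varepsilon_1\le f-\varepsilon_1\le h\le g+\varepsilon_2\le h+2\varepsilon_2$. Apply Corollary 3.2 to $f-\varepsilon_1$ and $g+\varepsilon_2$. ∎

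PROPOSITION 3.1. *The coefficient $1$ of $\sup(g-f)$ in Corollaries 3.1 and 3.2 is best possible. Assumption* (12) *cannot be omitted from Corollary 3.1, even for $f=g$.*

PROOF. The upward function $f$ and the downward function $g$ constructed on $[-1,1]^2$ by JOÓ and KASSAY [8] can be written as
$$f(x,y)=-1+2|x|+2xy-|xy|,\qquad g(x,y)=1-2|y|+2xy+|xy|.$$
Their difference $g-f=2(1-|x|)(1-|y|)$ has maximum $2$. We have $\max_xf(x,y)=1+|y|$, attained in $X_0=\{-1,1\}$, and $\min_yg(x,y)=-1-|x|$. So equality holds in both corollaries.

For the second assertion, let $X$ be the set of dyadic rationals in $[0,1]$, $Y=\mathbb R$, $X_0=\{0,1\}$, and $f(x,y)=g(x,y)=(x-\frac13)y$. Taking midpoints shows that this function is upward and downward. However, $\inf_Y\max_{X_0}f=0$ and $\sup_X\inf_Yg=-\infty$. ∎

## 4. Interval spaces

An *interval space* (STACHÓ [17]) is a topological space in which any two points $x',x''$ are assigned a connected set $[x',x'']$ containing them. A set is *convex* if it contains the interval of any two of its points; such a set is connected. A function is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its negative is quasiconvex.

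The minimax equality holds for continuous quasiconcave-quasiconvex functions on compact interval spaces [17]. We show that (A$^*$) does not. The upper bound below is obtained by the level set method of JOÓ [7].

THEOREM 4.1. (i) *Let $X,Y$ be interval spaces and $\rho\ge0$. Let $f$ be separately continuous and quasiconvex in $y$, let $g$ be quasiconcave in $x$, and let $f\le g\le f+\rho$. If $X_0\subset X$ has $n\ge1$ points, then*
$$\inf_Y\max_{X_0}f\le\sup_X\inf_Yg+\rho\lceil\log_2n\rceil.$$

(ii) *For every $n\ge2$ and $\kappa<\log_2n$ there is an example as in* (i), *with $\rho=1$, such that*
$$\min_Y\max_{X_0}f>\max_X\min_Yg+\kappa.$$
*In this example $X$ is compact, $Y$ is an ordinary simplex, $f$ and $g$ are continuous, and $f$ is convex in $y$.*

PROOF. (i) Fix $s>\sup_X\inf_Yg$. Call a sequence $(k_1,\dots,k_m)$ of nonnegative integers *admissible* if for all $x_1,\dots,x_m\in X$ there is $y$ with $f(x_i,y)<s+k_i\rho$ for all $i$. The sequence $(0)$ is admissible, and the order of the terms is irrelevant. It suffices to show that admissibility is preserved when $k_m$ is replaced by two copies of $k_m+1$. For then the sequence of $2^k$ terms equal to $k$ is admissible for every $k$.

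Fix $x_1,\dots,x_{m-1},x',x''\in X$, and put $t=s+k_m\rho$. Consider the open convex sets
$$L(x,u)=\{y:f(x,y)<u,\ f(x_i,y)<s+k_i\rho\text{ for all }i<m\}.$$
We must show that $L'=L(x',t+\rho)$ meets $L''=L(x'',t+\rho)$.

For $x\in[x',x'']$ the set $L(x,t)$ is nonempty and connected. Its points satisfy
$$\min\{f(x',y),f(x'',y)\}\le\min\{g(x',y),g(x'',y)\}\le g(x,y)<t+\rho,$$
so $L(x,t)\subset L'\cup L''$. If $L'$ and $L''$ were disjoint, each $L(x,t)$ would meet exactly one of them. The two corresponding subsets of $[x',x'']$ would be relatively open, by the continuity of $f$ in $x$, and would contain $x'$ and $x''$, respectively. This contradicts the connectedness of $[x',x'']$.

(ii) Let $X$ consist of the points $x\in[0,1]^n$ with $\max_ix_i=1$ and at most two nonzero coordinates. Put
$$[x',x'']=\{x\in X:x\le x'\vee x''\}.$$
This set is connected. Indeed, each of its points is joined inside it to a unit vector by decreasing one coordinate, and two unit vectors $e_i,e_j$ in it are joined through $e_i+e_j$.

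Let $X_0=\{e_1,\dots,e_n\}$, and let $Y$ be the simplex of probability vectors in $\mathbb R^n$. For $\eta>0$ put $\ell(t)=-\log_2(t+\eta)$ and
$$f(x,y)=\ell\Big(\sum_ix_iy_i\Big),\qquad g(x,y)=\ell\big(\max_ix_iy_i\big).$$

The function $f$ is convex in $y$. The function $g$ is quasiconcave in $x$, since $\ell$ is decreasing and $x\le x'\vee x''$ implies $\max_ix_iy_i\le\max\{\max_ix'_iy_i,\max_ix''_iy_i\}$. The sum defining $f$ has at most two nonzero terms, so $f\le g\le f+1$. Finally,
$$\min_Y\max_{X_0}f=\ell(1/n),\qquad\max_X\min_Yg=\ell(1),$$
and the difference tends to $\log_2n$ as $\eta\to0$. ∎

In (ii) the function $f$ is upward. Hence, if downwardness of $g$ in Corollary 3.2 is replaced by quasiconcavity on a compact interval space, (A$^*$) fails with any fixed multiple of the error term.
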